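# Finite-Sample Analysis of Prediction-Powered Linear Regression by a Midpoint Argument

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short, self-contained proof of the main result of [1, Theorem 1], a high-probability error bound for the Prediction-Powered Inference (PPI) estimator in sub-Gaussian linear regression. The distributional assumptions and the rate are those of [1], and the constants are explicit.

One correction is unavoidable. The theorem in [1] is printed without a sample-size condition, and in that form it is false (Section 5.2). Its proof uses two such conditions tacitly. We prove the bound under the same two conditions, up to absolute constants, and then weaken one of them.

The idea is to examine the loss one point at a time. Suppose a convex loss is low at a point far from the true parameter. Then, for every point near the true parameter, either the loss is unusually high there or it is unusually low halfway to the far point. So the loss is atypical on a set of substantial volume. A scalar tail bound shows that the expected volume of this set is much smaller, and Markov's inequality finishes the proof. No covering net, matrix concentration inequality or bound on the norm of a random vector is needed.

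## 2 Related Work

PPI was introduced in [2]. The loss with a tuning parameter $\lambda$, and its convexity for $\lambda\in[0,1]$, come from [3].

The proof in [1] follows the usual plan for random-design least squares [4, 5]: bound the smallest eigenvalue of the empirical Hessian, then bound the norm of the gradient at the true parameter. Starting from the normal equations shortens the algebra but leaves both estimates to be proved. This is done with nets [6] or with the variational formula for relative entropy [5, 7]. The shortest net-free proof of the matrix estimate that we know is [7, Proposition 2], which averages over small balls and also pays a volume ratio.

Our argument has two closer precedents. Hjort and Pollard [8] use convexity to pass from pointwise convergence to convergence of minimizers. We borrow their reduction to a sphere, but not their intermediate step of uniform convergence. Bubeck and Eldan [9] show that a convex Lipschitz function that dips below zero must differ from a given nonnegative one on a set of substantial measure, and they then average over that measure. They need polynomial dependence on the dimension. Step 2 below is a much cruder relative of their principle, since we can afford a factor $9^d$. We have not seen it used in this form for regression. Step 3 is the textbook Chernoff argument [6, Chapter 2], included for completeness.

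## 3 Preliminaries

The data are $n\ge1$ labeled pairs $(X_i,Y_i)$ and $N\ge1$ unlabeled covariates $\tilde X_j\in\mathbb R^d$, with

$$Y_i=X_i^\top\theta^*+\varepsilon_i .$$

The predictor $f:\mathbb R^d\to\mathbb R$ is fixed. If it was trained on independent data, we condition on it. Set

$$r(x):=f(x)-x^\top\theta^*,\qquad Z_i:=r(X_i)X_i,\qquad \tilde Z_j:=r(\tilde X_j)\tilde X_j,\qquad \mu:=\mathbb EZ_1 .$$

We write $\Sigma:=\mathbb E[X_1X_1^\top]$ and $\|v\|_\Sigma^2:=v^\top\Sigma v$. The covariates need not be centered. The sub-Gaussian norm is $\|\xi\|_{\psi_2}:=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$; the other usual conventions change only absolute constants.

**PPI estimator.** For $\lambda\in(0,1)$, the estimator $\hat\theta$ is any minimizer over $\mathbb R^d$ of

$$L(\theta):=\frac1{2n}\sum_{i=1}^n(Y_i-X_i^\top\theta)^2+\frac\lambda{2N}\sum_{j=1}^N\big(f(\tilde X_j)-\tilde X_j^\top\theta\big)^2-\frac\lambda{2n}\sum_{i=1}^n\big(f(X_i)-X_i^\top\theta\big)^2 .$$

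**The heavier sample.** Let $W_1,\dots,W_m$ be the labeled covariates if $\lambda\le1/2$, and the unlabeled covariates otherwise. Thus $m=n$ or $m=N$, respectively.

## 4 Finite Sample Bound for PPI Linear Regression

**Theorem 1 (Error bound for the PPI estimator).** *Assume the following, with positive parameters $\kappa_0,\sigma_X,\sigma_\varepsilon,\sigma_Z$.*

- A1. **Sampling:** Each sample is i.i.d., the two samples are independent, and $\tilde X_1$ has the law of $X_1$.
- A2. **Design:** $\lambda_{\min}(\Sigma)\ge\kappa_0$, and $\|u^\top X_1\|_{\psi_2}\le\sigma_X$ for all unit vectors $u$.
- A3. **Noise:** $\varepsilon_1$ is centered and independent of $X_1$, and $\|\varepsilon_1\|_{\psi_2}\le\sigma_\varepsilon$.
- A4. **Prediction residual:** One of the following holds.
  - (a) $|r(X_1)|\le R$ and $\|X_1\|_2\le M$ almost surely, in which case we set $\sigma_Z:=3RM$.
  - (b) $\|u^\top(Z_1-\mu)\|_{\psi_2}\le\sigma_Z$ for all unit vectors $u$.

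*Let $\lambda,\delta\in(0,1)$ and $D:=d+\log(1/\delta)$, and suppose that*

$$n\ge5D,\qquad m\ge6480\,\frac{\sigma_X^4}{\kappa_0^2}\,D. \tag{1}$$

*Then, with probability at least $1-\delta$, the loss $L$ has a minimizer, and every minimizer satisfies*

$$\|\hat\theta-\theta^*\|_2\le\frac{800}{\kappa_0}\,\mathcal E,\qquad \mathcal E:=\sigma_X\sigma_\varepsilon\sqrt{\frac Dn}+\lambda\sigma_Z\sqrt{\Big(\frac1n+\frac1N\Big)D}. \tag{2}$$

In case (a), where [1] leaves $\sigma_Z$ undefined, we have $|u^\top(Z_1-\mu)|\le2RM$. So (a) implies (b), and we use only (b). The cases $\sigma_\varepsilon=0$ and $\sigma_Z=0$ follow by taking limits.

*Proof.*

**Step 1: Algebraic expansion.** Expanding the squares gives

$$L(\theta^*+v)-L(\theta^*)=\frac{1-\lambda}{2n}\sum_i(X_i^\top v)^2+\frac\lambda{2N}\sum_j(\tilde X_j^\top v)^2-g^\top v,$$

where

$$g:=\frac1n\sum_i\varepsilon_iX_i+\frac\lambda N\sum_j(\tilde Z_j-\mu)-\frac\lambda n\sum_i(Z_i-\mu).$$

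Both quadratic terms are nonnegative, and $\max(\lambda,1-\lambda)\ge1/2$. Keeping only the term of the heavier sample, we get

$$F(v):=\frac1m\sum_{k=1}^m(W_k^\top v)^2-4g^\top v\ \le\ 4\big(L(\theta^*+v)-L(\theta^*)\big). \tag{3}$$

The function $F$ is convex, $F(0)=0$, and $\mathbb EF(v)=\|v\|_\Sigma^2$.

**Step 2: The midpoint argument.** For $\rho>0$, define a ball and a random set of atypical points:

$$B:=\{v:\|v\|_\Sigma\le\rho\},\qquad S:=\big\{v\in3B:\ \big|F(v)-\|v\|_\Sigma^2\big|>\rho^2\big\}.$$

Let $\Omega$ be the event that $F(v)\le0$ for some $v$ with $\|v\|_\Sigma\ge5\rho$. On $\Omega$, convexity and $F(0)=0$ give a point $u$ with $\|u\|_\Sigma=5\rho$ and $F(u)\le0$.

For any $w\in B$, the midpoint $x=(u+w)/2$ satisfies $2\rho\le\|x\|_\Sigma\le3\rho$. At least one of $w$ and $x$ lies in $S$, since otherwise

$$3\rho^2\le F(x)\le\tfrac12F(u)+\tfrac12F(w)\le\rho^2 .$$

Hence $B\subseteq S\cup(2S-u)$. It follows that, on $\Omega$,

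$$\operatorname{vol}(B)\le(1+2^d)\operatorname{vol}(S)\le3^d\operatorname{vol}(S).$$

By Markov's inequality and Fubini's theorem,

$$\mathbb P(\Omega)\le\frac{3^d\,\mathbb E\operatorname{vol}(S)}{\operatorname{vol}(B)}=\frac{3^d}{\operatorname{vol}(B)}\int_{3B}\mathbb P(v\in S)\,dv\le9^d\sup_{v\in3B}\mathbb P(v\in S). \tag{4}$$

**Step 3: A scalar tail bound.** Let $\bar\xi$ be the average of $k$ independent copies of a real random variable $\xi$, and let $a,t>0$. We claim that

$$\mathbb P\Big(|\bar\xi-\mathbb E\xi|>2a\sqrt{t/k}\Big)\le2e^{-t} \tag{5}$$

in each of two cases:

- (i) $\mathbb Ee^{|\xi|/a}\le2$ and $k\ge t$;
- (ii) $\mathbb Ee^{\xi^2/a^2}\le2$ and $\mathbb E\xi=0$.

By scaling, take $a=1$. For $y\ge0$, the function $h(y):=e^y-1-y$ is at most $\min(e^y,e^{y^2})-1$; for $y\le1$ this follows from $h(y)\le y^2$. So $\mathbb Eh(|\xi|)\le1$ in both cases. For $|s|\le1$, the exponential series then gives

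$$\mathbb Ee^{s\xi}\le1+s\,\mathbb E\xi+s^2\,\mathbb Eh(|\xi|)\le e^{s\mathbb E\xi+s^2}. \tag{6}$$

In case (ii) the final bound also holds for $|s|>1$, because $s\xi\le\xi^2+s^2/4$ and $2e^{s^2/4}\le e^{s^2}$. Markov's inequality for $e^{sk(\bar\xi-\mathbb E\xi)}$, with $s=\pm\sqrt{t/k}$, proves (5).

If $\|\eta\|_{\psi_2}\le a_1$ and $\|\zeta\|_{\psi_2}\le a_2$, then the product $\eta\zeta$ meets the moment condition in (i) with $a=a_1a_2$. This is because $e^{|xy|}\le(e^{x^2}+e^{y^2})/2$.

**Step 4: Controlling $F$ at one point.** Choose

$$t:=5D,\qquad\rho:=160\,\mathcal E/\sqrt{\kappa_0},\qquad\ell:=3\rho/\sqrt{\kappa_0}.$$

Assumption A2 implies $\kappa_0\le\sigma_X^2$, so (1) gives $n,m\ge t$. Fix $v\in3B$, so that $\|v\|_2\le\ell$. The value $F(v)$ is a linear combination of four averages, and (5) applies to each:

- to $(W_k^\top v)^2$, by case (i) with $a=\sigma_X^2\ell^2$;
- to $\varepsilon_iX_i^\top v$, by case (i) with $a=\sigma_X\sigma_\varepsilon\ell$;
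- to $(Z_i-\mu)^\top v$ and to $(\tilde Z_j-\mu)^\top v$, by case (ii) with $a=\sigma_Z\ell$.

Therefore, with probability at least $1-8e^{-t}$,

$$\begin{aligned}\big|F(v)-\|v\|_\Sigma^2\big|&\le2\sigma_X^2\ell^2\sqrt{\frac tm}+8\ell\sqrt t\,\Big(\frac{\sigma_X\sigma_\varepsilon}{\sqrt n}+\frac{\lambda\sigma_Z}{\sqrt n}+\frac{\lambda\sigma_Z}{\sqrt N}\Big)\\&\le18\rho^2\,\frac{\sigma_X^2}{\kappa_0}\sqrt{\frac{5D}m}+\frac{24\sqrt{10}\,\rho\,\mathcal E}{\sqrt{\kappa_0}}\ \le\ \frac{\rho^2}2+\frac{\rho^2}2 .\end{aligned} \tag{7}$$

The last inequality uses (1), $6480=5\cdot36^2$ and $24\sqrt{10}<80$. Thus $\mathbb P(v\in S)\le8e^{-5D}$.

**Step 5: Combining the bounds.** By (4),

$$\mathbb P(\Omega)\le8\cdot9^de^{-5D}\le(72e^{-5})^d\,\delta^5\le\delta .$$

Outside $\Omega$, (3) gives $L(\theta^*+v)>L(\theta^*)$ whenever $\|v\|_\Sigma\ge5\rho$. So the continuous function $L$ attains its minimum, and every minimizer satisfies

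$$\|\hat\theta-\theta^*\|_2\le\frac{\|\hat\theta-\theta^*\|_\Sigma}{\sqrt{\kappa_0}}\le\frac{5\rho}{\sqrt{\kappa_0}}=\frac{800}{\kappa_0}\,\mathcal E.\qquad\square$$

## 5 The Sample-Size Conditions

This section examines (1). Nothing in it is needed for Theorem 1.

### 5.1 Finite-sample bound with fewer labels

When $\lambda>1/2$ and $N$ is large, the same argument allows fewer labels than dimensions.

**Theorem 2 (Error bound with fewer labels).** *Assume A1–A4, and let $\lambda,\delta\in(0,1)$. If $n\ge\log(1/\delta)$ and $m\ge6480\,\sigma_X^4D/\kappa_0^2$, then the conclusion of Theorem 1 holds with $2800$ in place of $800$.*

*Proof.* The condition $n\ge5D$ was used only for the average of $\varepsilon_iX_i^\top v$. We bound this average differently. Keep $t=5D$ and $\ell=3\rho/\sqrt{\kappa_0}$, but take $\rho:=560\,\mathcal E/\sqrt{\kappa_0}$.

Let $G:=\{\sum_i\varepsilon_i^2\le3n\sigma_\varepsilon^2\}$. By Markov's inequality,

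$$\mathbb P(G^c)\le2^ne^{-3n}\le2e^{-2}e^{-n}\le\delta/3 .$$

Fix $v\in3B$, and put $\xi_i:=X_i^\top v/(\sigma_X\ell)$ and $b:=\mathbb E\xi_1$. Then $\mathbb Ee^{\xi_1^2}\le2$ and $|b|\le1$. We have $\mathbb Ee^{s(\xi_1-b)}\le e^{2s^2}$ for all real $s$. For $|s|\le1$ this follows from (6), whose proof did not use centering. For $|s|>1$ the left side is at most $2e^{s^2/4+|s|}\le e^{2s^2}$.

The noise is independent of the covariates, so on $G$,

$$\mathbb E\Big[\exp\Big(\frac s{\sigma_\varepsilon}\sum_i\varepsilon_i(\xi_i-b)\Big)\,\Big|\,\varepsilon_1,\dots,\varepsilon_n\Big]\le e^{6ns^2}.$$

Apply Markov's inequality with $s=\pm\sqrt{t/(6n)}$, and apply case (ii) of (5) to the $\varepsilon_i$. On $G$, outside an event of probability at most $4e^{-t}$,

$$\Big|\frac1n\sum_i\varepsilon_i\xi_i\Big|\le\Big|\frac1n\sum_i\varepsilon_i(\xi_i-b)\Big|+\Big|\frac1n\sum_i\varepsilon_i\Big|\le(2\sqrt6+2)\,\sigma_\varepsilon\sqrt{\frac tn}\le7\sigma_\varepsilon\sqrt{\frac tn}.$$

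This multiplies the second term in (7) by at most $7/2$, which the new value of $\rho$ absorbs. Hence $\mathbb P(G\cap\{v\in S\})\le10e^{-t}$. Repeating (4) with $\mathbf 1_G\operatorname{vol}(S)$ in place of $\operatorname{vol}(S)$ gives

$$\mathbb P(G\cap\Omega)\le10\cdot9^de^{-5D}\le90e^{-5}\delta\le2\delta/3 .$$

So $\mathbb P(\Omega)\le\delta$, and we conclude as in Step 5. $\square$

### 5.2 Neither condition can be deleted

In both examples, the noise is standard normal and $f(x)=x^\top\theta^*$. Then $Z_1=0$, and we may take $\sigma_Z=1$.

**The condition on $m$.** Let the coordinates of $X_1$ be independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Then A1–A4 hold with absolute constants.

If $n+N<d$, some nonzero vector is orthogonal to all the covariates. If $n+N<\log_2(1/\delta)$, the first coordinate vector has this property with probability $2^{-(n+N)}>\delta$. The loss is constant along any such direction, so its minimizers form an unbounded set. Any finite bound on all minimizers therefore requires $n+N\ge D/2$, whatever the value of $\lambda$. In particular, the unrestricted statement in [1] is false.

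**The condition on $n$.** Let $d=n=1$ and let the covariates be standard normal. Then

$$\hat\theta-\theta^*=\frac{\varepsilon_1X_1}{(1-\lambda)X_1^2+\lambda N^{-1}\sum_j\tilde X_j^2}.$$

Fix a small $\delta$, and let $N\to\infty$ and $\lambda\to1$. The condition on $m=N$ eventually holds, and the error tends to $\varepsilon_1X_1$ in probability. For large $x$,

$$\mathbb P(|\varepsilon_1X_1|>x)\ge\mathbb P(|X_1|>\sqrt x)^2\ge e^{-2x}.$$

So the error eventually exceeds $\frac13\log(1/\delta)$ with probability greater than $\delta$, while $\mathcal E=O(\sqrt{\log(1/\delta)})$. Thus a bound of the form (2), with a constant independent of $\lambda$ as in [1], needs a restriction linking $n$ and $\delta$.

### 5.3 Comparison with the original proof

**Range of validity.** In its Step 5, [1] replaces the curvature coefficient of its display (3) by $\kappa_0/4$. This requires $(1-\lambda)\epsilon_n+\lambda\epsilon_N\le\kappa_0/2$, where its covariance error terms satisfy $\epsilon_k\gtrsim\sigma_X^2\sqrt{D/k}$. Since the heavier sample has weight at least $1/2$, this forces $m\gtrsim\sigma_X^4D/\kappa_0^2$.

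The passage from display (5) to display (6) of [1] uses the quadratic regime of Bernstein's inequality, which requires $n\gtrsim D$. Up to absolute constants, Theorem 1 therefore covers every case that the original argument covers.

**Ingredients.** The original proof passes from scalar tail bounds to a supremum over the sphere three times: for the sample covariances (through a cited random-matrix theorem), for the noise vector, and for the residual vector. It then combines these by eigenvalue perturbation and Cauchy–Schwarz. The present proof starts from the same scalar bounds and replaces all the rest by Step 2.
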